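# ONE STATIONARY PROCESS THAT IS UNIVERSAL FOR PREDICTION, GAMBLING AND PORTFOLIO SELECTION

Claude

*Autonomous unpublished manuscript*

Algoet (1992) proved that the maximum growth rate of a stationary ergodic market can be attained without knowing its distribution. We construct a single stationary ergodic market whose log-optimum portfolios are universal in a much stronger sense. In every stationary market their returns converge almost surely, as more of the past is used, to the optimum return given the infinite past. They also obey a distribution-free maximal inequality: with $m$ stocks, the probability that the normalized return ever falls below $\varepsilon$ is $O(\varepsilon\log^{m-2}(1/\varepsilon))$. No convergent scheme has a bound of smaller order. Consequently, the maximum growth rate is attained even if an adversary who knows the future decides before each period how much of the past the investor may recall, provided that this amount tends to infinity. On any Polish space the construction gives almost surely convergent conditional densities, with $L^1$-dominated logarithms whenever the relative entropy rate is finite. This answers a question left open by Algoet.

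*Key words and phrases.* Universal portfolios, universal prediction, maximal inequalities, stationary processes.

## 1. Introduction.

Let $\{X_t\}$ be a stationary sequence of return vectors in $\mathbb R_+^m\setminus\{0\}$, $m\ge2$, with distribution $P$ and shift $T$. Write $X=X_0$, $X^{-t}=(X_{-t},\dots,X_{-1})$ and $X^-=(\dots,X_{-2},X_{-1})$. A portfolio $b$ in the unit simplex multiplies capital by $(b,X)=\sum_jb^jX^j$. We normalize returns by putting $u(x)=x/\sum_jx^j$ and $U=u(X)$.

A portfolio is log-optimum for a distribution $\sigma$ if it maximizes $\int\log(b,u)\,d\sigma$. This holds if and only if $(b,u)>0$ almost everywhere and the Kuhn–Tucker conditions

$$\int\frac{u^j}{(b,u)}\,d\sigma\le1,\qquad1\le j\le m,\tag{1}$$

are satisfied. Any two log-optimum portfolios have the same return $\sigma$-almost everywhere, and one of them can be selected measurably in $\sigma$ [Bell and Cover (1980), Algoet and Cover (1988)]. Summing (1) over $j$ gives

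$$\int\frac{d\sigma}{(b,u)}\le m.\tag{2}$$

Let $\bar b^*$ be log-optimum for $P(dx|X^-)$. The maximum growth rate of an ergodic market is $W(X|X^-)=E\{\log(\bar b^*,X)\}$. We assume that this expectation is defined whenever we refer to it.

A *portfolio scheme* is a measurable map $b(\cdot)$ from finite sequences of return vectors to portfolios. Suppose that in period $t$ the scheme is shown only the last $w(t)$ outcomes, where $0\le w(t)\le t$. The capital after $n$ periods is then

$$S_n^w=\prod_{0\le t<n}(b_t^w,X_t),\qquad b_t^w=b(X_{t-w(t)},\dots,X_{t-1}).$$

Theorem 9 of Algoet (1992) provides a scheme for which $n^{-1}\log S_n^w\to W(X|X^-)$ almost surely in every stationary ergodic market, when $w(t)=t$. Algoet (1994) treated more general decision problems. Györfi, Lugosi and Udina (2006) and Györfi, Udina and Walk (2008) attained the same growth rate with kernel and nearest neighbor rules. These portfolio theorems control a long run average, and allow the portfolios computed from records of certain lengths to be very poor.

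Call a sequence of windows $w$ *admissible* if $\{t:w(t)<r\}$ has density zero for every $r$. Examples are windows that grow arbitrarily slowly, and complete losses of memory at a set of times of density zero.

**Problem 1** (A portfolio scheme that is universal for all windows). Find a scheme such that in every stationary ergodic market, with probability 1,

$$\frac1n\log S_n^w\to W(X|X^-)\quad\text{for all admissible }w.\tag{3}$$

The null set may not depend on $w$, so the windows can be chosen with knowledge of the entire realization. This is strictly more than ordinary universality (Remark 1 in Section 4.3).

The obstacle is an integrability condition. Ornstein (1978) showed how to learn the conditional distribution given the infinite past of a finite-valued stationary process $\{J_t\}$, and Bailey (1976) proposed to bet according to these estimates. Algoet (1992), Section 2, found a gap in Bailey's argument. He worked around it and left the following challenge.

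**Problem 2** (A dominated prediction scheme). Find estimates such that for every stationary ergodic $\{J_t\}$,

$$\hat P(j|J^{-t})\to P(j|J^-)\ \text{a.s.}\quad\text{and}\quad E\Big\{\sup_t\,[-\log\hat P(J|J^{-t})]\Big\}<\infty.$$

Morvai, Yakowitz and Györfi (1996) simplified Ornstein's scheme. Morvai, Yakowitz and Algoet (1997) noted that the logarithms of these estimates converge almost surely but perhaps not in mean, and they constructed other estimates whose logarithms converge in mean. Dębowski (2023) extended the latter result to densities with finite relative entropy rate, and under that hypothesis he also states almost sure consistency in total variation. Morvai and Weiss (2011) treated unbounded conditional means. We know of no earlier solution of Problem 2.

A third question concerns the form of the scheme. An investor who has a prior on ergodic markets uses the conditional distributions of a stationary mixture. Algoet (1992), Section 4.1, observed that the resulting guarantee holds only for almost every market under the prior; see also Al-Najjar and Shmaya (2014). Suitable mixtures do predict every stationary process in a time-averaged sense [B. Ryabko (1988, 2009), D. Ryabko (2010)]. We ask for convergence without averaging.

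**Problem 3** (A universal stationary model). Find one stationary distribution $Q$ such that $Q(dx|X^{-t})\to P(dx|X^-)$ weakly, $P$-almost surely, for every stationary $P$.

We solve all three problems with one distribution $Q$, which is even ergodic. It is constructed in Section 2. Theorem 1 in Section 3 solves Problems 2 and 3, for outcomes in any Polish space. Our main result is Theorem 2 in Section 4. It shows that the log-optimum portfolios for $Q$ solve Problem 1, that their returns converge almost surely, and that

$$P\Big\{\inf_{t\ge0}\,(b(X^{-t}),U)<\varepsilon\Big\}\le C_m\,\varepsilon\log^{m-2}(e/\varepsilon),\qquad0<\varepsilon\le1,\tag{4}$$

for every stationary $P$. Theorem 3 shows that the order in (4) is the best possible for every $m$. Theorem 4 shows that convergence and eventual domination are necessary for (3).

Several ingredients are borrowed. Mixing over Markov orders and quantization levels is the method of B. Ryabko and Dębowski. Using the whole record of one stage as the context for the next goes back to Ornstein and to Morvai, Yakowitz and Györfi. Kac's lemma is used as in Morvai, Yakowitz and Algoet. Chung (1961) and Barron (1985) dominated the *true* conditional densities by first passage arguments, which we shall combine with the maximal ergodic theorem. Finally, we need the following form of the ergodic theorem of Maker (1940) and Breiman (1957), with its usual proof.

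**Lemma 1.** *Let $P$ be stationary, and suppose that $g_s\to0$ a.s. and $E\{\sup_s|g_s|\}<\infty$. Then with probability 1, $n^{-1}\sum_{t<n}|g_{w(t)}|\circ T^t\to0$ for all admissible $w$.*

*Proof.* Put $\Delta_r=\sup_{s\ge r}|g_s|$. Then $|g_s|\le\Delta_r+(\Delta_0-r)^++r1\{s<r\}$. Outside one null set, the upper limit of the averages is therefore at most the conditional expectation of $\Delta_r+(\Delta_0-r)^+$ given the invariant events, for every integer $r$ and every admissible $w$. This bound decreases to zero. □

## 2. A universal stationary model.

Let $\mathscr X$ be a Polish space, $d$ a totally bounded metric that induces its topology, and $\mu$ a Borel probability measure with support $\mathscr X$. Densities are taken with respect to $\mu$ or its powers, and logarithms are natural. The *predictive density* of a process is the conditional density of $X$ given a finite past. Nothing in the construction depends on $P$.

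### 2.1. *Partitions and empirical densities.*

Put $\delta_\ell=2^{-\ell-5}$. Choose successively finer finite Borel partitions $\mathscr A_0=\{\mathscr X\},\mathscr A_1,\dots$ such that, for $\ell\ge1$, every cell of $\mathscr A_\ell$ has positive measure and diameter at most $\delta_\ell$.

Such partitions exist. Suppose that a cell $A$ lies in the support of $\mu|_A$. Split it into finitely many Borel sets $B_i$ of small diameter. The supports $F_i$ of the measures $\mu|_{B_i}$ cover $A$ and have no larger diameter. Move each point of the null set $\bigcup_i(B_i\setminus F_i)$ to the first piece whose support contains it, and discard empty pieces. Each new cell again lies in the support of $\mu$ restricted to it, so the procedure can be repeated.

Let

$$K_\ell=\max_{A\in\mathscr A_\ell}\frac1{\mu(A)},\qquad\rho_\ell=\frac{\delta_\ell}{K_{\ell+1}}.$$

Then $\mathscr A_\ell$ has at most $K_\ell$ cells. Let $\mathscr D_\ell$ be the set of probability densities that are constant on these cells and at least $\delta_\ell$ everywhere. This set is compact and convex, it contains $\mathscr D_{\ell-1}$, and its members are bounded by $K_\ell$.

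We shall choose integers $0=a_0=n_0<a_1<n_1<a_2<\cdots$. At stage $\ell\ge1$, put $k=n_{\ell-1}$. The *context* at time $s$ is the sequence of cells of $\mathscr A_\ell$ that contain $X_{s-k},\dots,X_{s-1}$. For $t\ge k$ define

$$I_{\ell,t}=\{\tau:1\le\tau\le t-k,\ \text{the contexts at times }-\tau\text{ and }0\text{ agree}\},$$

$$h_{\ell,t}(x)=\frac{\#\{\tau\in I_{\ell,t}:X_{-\tau}\in A\}}{|I_{\ell,t}|\,\mu(A)},\qquad x\in A\in\mathscr A_\ell.$$

Set $h_{\ell,t}=1$ if $I_{\ell,t}$ is empty, and $h_{0,0}=1$.

By Kac's lemma, the integral over a set of the return time to that set is at most 1. There are at most $K_\ell^k$ contexts, and successive return times are identically distributed. Markov's inequality therefore gives, for every stationary $P$ and every integer $N\ge1$,

$$P\{|I_{\ell,t}|<N\}\le\frac{NK_\ell^k}{t-k},\qquad t>k.\tag{5}$$

### 2.2. *Mixtures of Markov processes.*

Start with $Q_0=\mu^{\mathbb Z}$. Suppose that $Q_{\ell-1}$ is stationary and Markov of order $k=n_{\ell-1}$, with transition densities in $\mathscr D_{\ell-1}$ that depend on the past only through its $\mathscr A_{\ell-1}$-cells. In this subsection we omit the index $\ell$ from $\delta$, $K$ and $\rho$, and put $\gamma=\delta^2/(16K^2)$.

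Choose a finite set $\mathscr F\subset\mathscr D_\ell$ that contains all transition densities of $Q_{\ell-1}$ and, for every $g\in\mathscr D_\ell$, contains a density that is at least $e^{-\gamma}g$. Let $\Theta$ be the finite set of all maps $\theta:\xi\mapsto\theta_\xi$ from contexts to $\mathscr F$. Each $\theta$ defines a unique stationary Markov distribution $R_\theta$ of order $k$, because the chain of cells has positive transition probabilities. Its density $r_\theta$ on blocks of length $t$ depends only on the cells and lies between $\delta^t$ and $K^t$. One of the $R_\theta$ is $Q_{\ell-1}$.

**Lemma 2.** *Mix the $R_\theta$ according to a prior that gives mass at least $\alpha>0$ to every $\theta\in\Theta$. Let $g$ be the predictive density of the mixture given $X^{-t}$. If*

$$|I_{\ell,t}|\ge\Lambda(\alpha):=\frac1\gamma\log\frac{2(K/\delta)^{k+1}}\alpha,$$

*then $|g-h_{\ell,t}|\le2\delta(1+h_{\ell,t})$ everywhere on $\mathscr X$.*

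*Proof.* Write $h=h_{\ell,t}$. By continuity there is $\kappa\in[1-\delta,1]$ such that $\tilde h=\max(\delta,\kappa h)$ has integral 1. Then $\tilde h\in\mathscr D_\ell$ and $(1-\delta)h\le\tilde h\le h+\delta$.

Let $p\in\mathscr D_\ell$. Wherever $\kappa h\ne\tilde h$, we have $\kappa h<\tilde h=\delta\le p$. With Pinsker's inequality this gives

$$\kappa\int h\log\frac{\tilde h}p\,d\mu\ge\int\tilde h\log\frac{\tilde h}p\,d\mu\ge\frac12\|\tilde h-p\|_1^2\ge\frac{\|\tilde h-p\|_\infty^2}{2K^2}.\tag{6}$$

Let $\xi$ be the context at time 0, and call $\theta$ bad if $\|\theta_\xi-\tilde h\|_\infty>\delta/2$. Choose $p_0\in\mathscr F$ with $p_0\ge e^{-\gamma}\tilde h$. By (6), a bad $\theta$ satisfies $\int h\log(p_0/\theta_\xi)\,d\mu\ge\gamma$.

Let $\theta'$ be obtained from a bad $\theta$ by replacing $\theta_\xi$ with $p_0$. The two likelihoods differ only in the density of the first $k$ outcomes and in the factors indexed by $I_{\ell,t}$. Hence

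$$\frac{r_\theta(X^{-t})}{r_{\theta'}(X^{-t})}\le(K/\delta)^ke^{-\gamma|I_{\ell,t}|}\le\frac{\alpha\delta}{2K}.$$

The mixture density is at least $\alpha r_{\theta'}$. So the posterior mass of a bad $\theta$ is at most $\delta/(2K)$ times its prior mass, and all bad parameters together have posterior mass at most $\delta/(2K)$. Since $g$ is the posterior mean of $\theta_\xi$, we get $\|g-\tilde h\|_\infty\le\delta$. The lemma follows. □

We now make four choices, in this order.

1. Choose an integer $N_\ell\ge\max\{\Lambda(1/|\Theta|),K/\delta\}$ such that
$$2K\sum_{N\ge N_\ell}e^{-N\delta^2/(2K^2)}\le\rho.\tag{7}$$

2. Choose an integer $a_\ell\ge k+N_\ell K^k/\rho$.

3. Put $\pi_\ell=(\delta/4)(\delta/K)^{a_\ell+1}$ and
$$M_\ell=(1-\pi_\ell)Q_{\ell-1}+\pi_\ell\bar R_\ell,\qquad\bar R_\ell=\frac1{|\Theta|}\sum_\theta R_\theta.$$

4. Put $N'_\ell=\lceil\Lambda(\pi_\ell/|\Theta|)\rceil$ and choose $n_\ell>\max\{a_\ell,\,2\ell,\,k+N'_\ell K^k/\rho\}$. We also require that
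$$\operatorname{Var}_{Q_{\ell-1}}\Big(\frac1{n_\ell-\ell}\sum_{0\le t<n_\ell-\ell}1_C\circ T^t\Big)\le\delta\tag{8}$$
for every event $C$ determined by the $\mathscr A_\ell$-cells of $X_0,\dots,X_{\ell-1}$. This is possible because the chain of cells is ergodic under $Q_{\ell-1}$.

Let $Q_\ell$ be the stationary Markov distribution of order $n_\ell$ that agrees with $M_\ell$ on blocks of length $n_\ell+1$. Its transition densities are averages of members of $\mathscr F$, and they depend only on $\mathscr A_\ell$-cells. This completes the induction.

### 2.3. *The limit.*

Let $q_\ell$ denote the block densities and predictive densities of $Q_\ell$. On blocks of length at most $a_\ell+1$, the choice of $\pi_\ell$ gives $|q_\ell/q_{\ell-1}-1|\le\delta_\ell/4$, so that $|\log(q_\ell/q_{\ell-1})|\le\delta_\ell/2$. The densities of each fixed length thus converge uniformly to positive limits $q$. The limits are consistent and shift-invariant, and they define a stationary distribution $Q$. Its predictive densities are defined for every finite past and satisfy

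$$\Big|\log\frac{q(x|x^{-t})}{q_\ell(x|x^{-t})}\Big|\le\sum_{i>\ell}\delta_i=\delta_\ell,\qquad t\le a_{\ell+1}.\tag{9}$$

The distribution $Q$ is ergodic. Indeed, on blocks of length $n_\ell$ it is within $\sum_{i\ge\ell}\pi_i$ of $Q_{\ell-1}$ in total variation. For any fixed event $C$ as in (8), the variances of the averages in (8) therefore tend to zero under $Q$ as well. So $C$ has constant conditional probability given the invariant events. These events $C$ and their shifts form a generating field.

Put $E_0=\Omega$ and

$$E_\ell=\{|I_{\ell,a_\ell}|\ge N_\ell,\ |I_{\ell,n_\ell}|\ge N'_\ell\}.$$

By (5), $P(E_\ell^c)\le2\rho_\ell$ for every stationary $P$. We say that $t$ belongs to stage $\ell$ if $n_{\ell-1}\le t<n_\ell$.

**Lemma 3.** *If $t$ belongs to stage $\ell$, then*

$$\delta_\ell/2\le q(x|X^{-t})\le2K_\ell.\tag{10}$$

*On $E_{\ell-1}\cap E_\ell$ there is a convex combination $h$ of $h_{\ell-1,n_{\ell-1}}$ and $h_{\ell,\max(t,a_\ell)}$ such that*

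$$|q(x|X^{-t})-h(x)|\le10\delta_\ell(1+h(x))\quad\text{for all }x.\tag{11}$$

*In particular, $h(x)\le2q(x|X^{-t})+20\delta_\ell$.*

*Proof.* We have $q_\ell(\cdot|X^{-t})\in\mathscr D_\ell$, so (9) gives (10).

For $\ell\ge2$, the density $g_-=q_{\ell-1}(\cdot|X^{-t})$ is the predictive density of $M_{\ell-1}$ given $X^{-n_{\ell-1}}$. On $E_{\ell-1}$, Lemma 2 shows that it is within $4\delta_\ell(1+h_{\ell-1,n_{\ell-1}})$ of $h_{\ell-1,n_{\ell-1}}$. For $\ell=1$ both densities equal 1.

If $t<a_\ell$, let $g=g_-$. Otherwise let $g=q_\ell(\cdot|X^{-t})$. This is a convex combination of $g_-$ and the predictive density of $\bar R_\ell$, to which Lemma 2 applies on $E_\ell$. In both cases $|g-h|\le4\delta_\ell(1+h)$ for a convex combination $h$ of the stated kind. By (9),

$$|q(\cdot|X^{-t})-g|\le(e^{2\delta_\ell}-1)g\le6\delta_\ell(1+h).$$

This proves (11). The last assertion holds because $10\delta_\ell\le1/2$. □

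## 3. Universal prediction and gambling schemes.

Fix a stationary distribution $P$ on $\mathscr X^{\mathbb Z}$. It need not be ergodic or have densities.

### 3.1. *Comparison with a martingale.*

Let $\mathscr G_\ell$ and $\mathscr G'_\ell$ be the finite fields generated by the $\mathscr A_\ell$-cells of $X^{-n_{\ell-1}}$ and of $X^{-n_\ell}$, respectively. Then

$$\mathscr G_1\subset\mathscr G_1'\subset\mathscr G_2\subset\mathscr G_2'\subset\cdots,$$

and these fields generate $\sigma(X^-)$. For a nonempty union $A$ of cells of $\mathscr A_\ell$, put

$$f_\ell(A)=\frac{P\{X\in A|\mathscr G_\ell\}}{\mu(A)},\qquad f'_\ell(A)=\frac{P\{X\in A|\mathscr G'_\ell\}}{\mu(A)}.$$

Let $\overline h_\ell(A)$ and $\underline h_\ell(A)$ be the maximum and the minimum of $\mu(A)^{-1}\int_Ah_{\ell,t}\,d\mu$ over $a_\ell\le t\le n_\ell$. The next lemma charges the errors of stage $\ell$ to the single step from $f_\ell$ to $f'_\ell$. This is what will make them summable.

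**Lemma 4.** *On an extension of the probability space there are events $\Gamma_\ell\subset E_\ell$, with $P(\Gamma_\ell^c)\le3\rho_\ell$, such that for all $A$ as above, $G\in\mathscr G_\ell$ and $c,\eta>0$,*

$$P\{\Gamma_\ell,\,G,\,\overline h_\ell(A)>c+\eta+2\delta_\ell\}\le\eta^{-1}E\{(f'_\ell(A)-c)^+;G\},\tag{12}$$

$$P\{\Gamma_\ell,\,G,\,\underline h_\ell(A)<c-\eta-2\delta_\ell\}\le\eta^{-1}E\{(c-f'_\ell(A))^+;G\},\tag{13}$$

$$P\{\Gamma_\ell,\,G,\,X\in A,\,\underline h_\ell(A)\le c-2\delta_\ell\}\le2c\,\mu(A)\,P\{G,\,f'_\ell(A)\le2c\}.\tag{14}$$

The proof is given in the Appendix. We put $\Gamma_0=\Omega$ and note that

$$P\Big(\bigcup_{\ell\ge L}\Gamma_\ell^c\Big)\le6\delta_L.\tag{15}$$

Let $L\ge1$. For $\ell\ge L$, either let $\mathscr B_\ell=\mathscr A_\ell$, or let all $\mathscr B_\ell$ equal one fixed partition into unions of cells of $\mathscr A_L$. We regard $f_\ell,f'_\ell,\overline h_\ell,\underline h_\ell$ as functions of $(\omega,x)$ by evaluating them at the cell of $\mathscr B_\ell$ that contains $x$. On $\Omega\times\mathscr X$, let $\lambda=P\otimes\mu$ and let $\nu$ be the distribution of $(\omega,X(\omega))$. The functions

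$$f_L,\ f'_L,\ f_{L+1},\ f'_{L+1},\ \dots\tag{16}$$

are the densities of $\nu$ with respect to $\lambda$ on the increasing fields $\mathscr G_\ell\otimes\mathscr B_\ell$ and $\mathscr G'_\ell\otimes\mathscr B_\ell$. So they form a nonnegative martingale under $\lambda$.

By the martingale theorem for densities [Durrett (2019), Section 4.3], the sequence (16) converges $(\lambda+\nu)$-almost everywhere to a limit $f\in[0,\infty]$. This limit is finite $\lambda$-almost everywhere, and on the limiting $\sigma$-field

$$\nu=f\lambda+\nu(\,\cdot\cap\{f=\infty\}).\tag{17}$$

**Lemma 5.** *Both $\overline h_\ell$ and $\underline h_\ell$ converge to $f$, $(\lambda+\nu)$-almost everywhere. If $c>0$ and $B$ is a union of cells of $\mathscr B_L$, then*

$$P\{X\in B,\text{ and for some }\ell\ge L,\ \Gamma_\ell\text{ occurs and }\underline h_\ell(X)\le c-2\delta_\ell\}\le4c\,\mu(B),\tag{18}$$

$$\lambda\{\text{for some }\ell\ge L,\ \Gamma_\ell\text{ occurs and }\overline h_\ell>2c+2\delta_\ell\}\le2/c.\tag{19}$$

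*Proof.* Let $\psi(y)=e^{-y}-1+y$. Applying $y\mapsto e^{-y}$ to (16) gives a submartingale with values in $[0,1]$. Hence

$$\sum_\ell\int e^{-f_\ell}\psi(f'_\ell-f_\ell)\,d\lambda=\sum_\ell\int(e^{-f'_\ell}-e^{-f_\ell})\,d\lambda\le1.$$

For $\eta>0$, the function $(|y|-\eta)^+$ is bounded by a multiple of $\psi(y)$. Thus for every finite $r$,

$$\sum_\ell\int(|f'_\ell-f_\ell|-\eta)^+1\{f_\ell\le r\}\,d\lambda<\infty.$$

For each cell $A$ of $\mathscr B_\ell$ and each atom $G$ of $\mathscr G_\ell$ on which $f_\ell(A)\le r$, apply (12) with $c=f_\ell(A)+\eta$ and (13) with $c=f_\ell(A)-\eta$. If the latter number is not positive, the event in (13) is empty. Multiplying by $\mu(A)$ and summing, we obtain

$$\sum_\ell\lambda\{\Gamma_\ell,\ f_\ell\le r,\ \max(\overline h_\ell-f_\ell,\,f_\ell-\underline h_\ell)>2\eta+2\delta_\ell\}<\infty.$$

The Borel–Cantelli lemma and (15) give convergence $\lambda$-almost everywhere. The set of convergence belongs to the limiting $\sigma$-field, so by (17) convergence also holds $\nu$-almost everywhere on $\{f<\infty\}$.

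Next use (14) with $G=\{f_\ell(A)\ge3c\}$ and sum over the cells $A$:

$$\nu\{\Gamma_\ell,\ f_\ell\ge3c,\ \underline h_\ell\le c-2\delta_\ell\}\le2c\,\lambda\{f_\ell\ge3c,\ f'_\ell\le2c\}.$$

The right side is summable, because a nonnegative martingale has a finite expected number of downcrossings of $[2c,3c]$. Since $c$ is arbitrary, $\underline h_\ell\to\infty$ $\nu$-almost everywhere on $\{f=\infty\}$.

To prove (18), stop (16) at its first term that is at most $2c$. The set where $x\in B$ and such a term exists has $\nu$-measure at most $2c\mu(B)$. To cover the remaining set, apply (14) to each cell $A\subset B$ of $\mathscr B_\ell$. Take for $G$ the event that all terms up to and including $f_\ell$ exceed $2c$ on $A$. The sum of the resulting bounds is

$$2c\sum_\ell\lambda\{x\in B,\ \text{the sequence stops at }f'_\ell\}\le2c\mu(B).$$

To prove (19), stop at the first term that exceeds $c$. Such a term exists on a set of $\lambda$-measure at most $1/c$. For the remaining set use (12) with $\eta=c$, taking for $G$ the event that all terms up to and including $f_\ell$ are at most $c$ on $A$. After multiplication by $\mu(A)$, these bounds sum to at most

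$$c^{-1}\sum_\ell\nu\{\text{the sequence stops at }f'_\ell\}\le1/c.\qquad\square$$

### 3.2. *Convergence and domination.*

Write $f(x|X^-)$ for the limit of (16) when $\mathscr B_\ell=\mathscr A_\ell$. By (17), it is the density of the absolutely continuous part of $P(dx|X^-)$, and it is infinite on the singular part. The relative entropy rate is

$$I_\mu(X|X^-)=E\{\log f(X|X^-)\}\in[0,\infty].$$

A gambler who spreads his wealth with density $q$, at odds determined by $\mu$, multiplies it by the value of $q$ at the outcome.

**Theorem 1** (Universal prediction and gambling). *The stationary ergodic distribution $Q$ has the following properties under every stationary $P$.*

(a) *$Q(dx|X^{-t})\to P(dx|X^-)$ weakly a.s.*

(b) *Almost surely, $q(x|X^{-t})\to f(x|X^-)$ for $\mu$-almost every $x$, and also for $x=X$. The convergence in (a) holds in total variation a.s. on the event $\{P(dx|X^-)\ll\mu\}$.*

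(c) *$P\{\inf_tq(X|X^{-t})<\varepsilon\}\le224\,\varepsilon$ for all $\varepsilon>0$.*

(d) *If $I_\mu(X|X^-)<\infty$, then $E\{\sup_t|\log q(X|X^{-t})|\}<\infty$, and the relative entropy of $P(dx|X^-)$ with respect to $Q(dx|X^{-t})$ tends to zero a.s. and in mean.*

(e) *If $P$ is ergodic, then with probability 1, for all admissible $w$,*

$$\frac1n\sum_{0\le t<n}\log q(X_t|X_{t-w(t)},\dots,X_{t-1})\to I_\mu(X|X^-).$$

*Proof.* (a) Apply Lemma 5 to the fixed partition $\mathscr A_L$, and integrate (11) over one of its cells $B$. This gives $Q(B|X^{-t})\to P(B|X^-)$ a.s. There are countably many cells in all, and every bounded $d$-Lipschitz function is a uniform limit of step functions on cells. Weak convergence follows.

(b) Combine Lemma 5 for $\mathscr B_\ell=\mathscr A_\ell$ with (11) and (15). The statement about total variation is then Scheffé's lemma.

(c) We may assume $4\varepsilon<\delta_0$, since otherwise the bound exceeds 1. Let $L\ge1$ be the least index with $\delta_L\le4\varepsilon$. Suppose that $q(X|X^{-t})<\varepsilon$ for some $t$ in stage $\ell$. Then $\delta_\ell\le2\varepsilon$ by (10), so $\ell-1\ge L$. If all $\Gamma_i$ with $i\ge L$ occur, Lemma 3 gives

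$$\underline h_i(X)\le42\varepsilon\le50\varepsilon-2\delta_i$$

for $i=\ell-1$ or $i=\ell$. By (15) and (18), the total probability is at most $24\varepsilon+200\varepsilon$.

(d) We first show that

$$\lambda\Big\{\sup_tq(x|X^{-t})>r\Big\}\le9/r.\tag{20}$$

Assume $r\ge9$. By (10), only the stages with $K_\ell>r/2$ matter. The probability that $\Gamma_{\ell-1}\cap\Gamma_\ell$ fails for one of these stages is at most the sum of $9\delta_\ell/K_\ell$ over them, which is less than $1/r$. If none fails, then $q>r$ and (11) imply $h>(2r-1)/3\ge r/2+1$. Hence $\overline h_i>r/2+1$ for some $i\ge1$ for which $\Gamma_i$ occurs. Now (19) with $c=r/4$ gives (20).

If $I_\mu(X|X^-)$ is finite, then (17) has no singular part. So (20) yields

$$P\Big\{\sup_tq(X|X^{-t})>r\Big\}\le P\{f(X|X^-)>\sqrt r\}+9/\sqrt r.$$

Integration against $dr/r$ over $(1,\infty)$ shows that $\sup_t\log^+q(X|X^{-t})$ is integrable. Part (c) controls the negative part. The relative entropy in question equals $E\{\log f(X|X^-)-\log q(X|X^{-t})\,|\,X^-\}$, and it tends to zero by (b) and dominated convergence.

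(e) If the rate is finite, apply Lemma 1 to $\log q(X|X^{-s})-\log f(X|X^-)$ and use the ergodic theorem. If it is infinite, first truncate both logarithms from above at $r$. Domination then follows from (c), and we let $r\to\infty$. □

For a finite alphabet with uniform $\mu$, parts (a) and (c) solve Problem 2. For investment we need a version of (c) for sets.

**Lemma 6.** *If $L\ge1$, $\varepsilon>0$ and $B$ is a union of cells of $\mathscr A_L$, then*

$$P\{X\in B,\ Q(B|X^{-t})\le\varepsilon\text{ for some }t\ge n_L\}\le8\varepsilon+54\delta_L.$$

*Proof.* Assume that $B$ is nonempty. Any $t\ge n_L$ belongs to a stage $\ell\ge L+1$. If $Q(B|X^{-t})\le\varepsilon$ and all $\Gamma_i$ with $i\ge L$ occur, then Lemma 3 gives $\mu(B)\underline h_i(B)\le2\varepsilon+10\delta_L$ for some $i\ge L$. Apply (18) to the fixed partition generated by $B$, with $c=(2\varepsilon+12\delta_L)/\mu(B)$, and add (15). □

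## 4. Universal portfolio selection schemes.

### 4.1. *Investment according to the universal model.*

Take $\mathscr X=\mathbb R_+^m\setminus\{0\}$. Choose $\mu$ with full support and with mass at least $1/(2m)$ at each unit vector $e_j$. Choose the metric so that

$$d(x,y)\ge8m\max_j|u^j(x)-u^j(y)|.\tag{21}$$

This can be done by adding the right side to any totally bounded compatible metric. Construct $Q$ as in Section 2, and let $b(x^{-t})$ be a measurable selection of log-optimum portfolios for $Q(dx|x^{-t})$.

**Theorem 2** (Universal portfolio selection for all windows). *The log-optimum portfolios of the stationary ergodic market $Q$ have the following properties in every stationary market $P$.*

(a) *$(b(X^{-t}),X)\to(\bar b^*,X)$ a.s.*

(b) *The maximal inequality (4) holds, with $C_m$ depending only on $m$.*

(c) *With probability 1, for all admissible $w$,*

$$\frac1n\sum_{0\le t<n}\Big|\log\frac{(b_t^w,X_t)}{(\bar b^*\circ T^t,X_t)}\Big|\to0.$$

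*In particular, (3) holds if $P$ is ergodic.*

*Proof.* Write $b_t=b(X^{-t})$.

(a) This is the continuity argument of Algoet and Cover (1988). Almost surely, Theorem 1(a) holds and $X$ lies in the support of $P(dx|X^-)$. Fix such a realization, and let $b$ be an accumulation point of $\{b_t\}$. For $\eta>0$, the functions $u^j/((b_t,u)+\eta)$ converge uniformly along a subsequence. Hence (1) gives

$$\int\frac{u^j}{(b,u)+\eta}\,P(dx|X^-)\le1,\qquad1\le j\le m.$$

Let $\eta\downarrow0$. The sum over $j$ shows that $(b,u)>0$ almost everywhere, and then the separate inequalities show that $b$ is log-optimum for $P(dx|X^-)$. Thus $(b,x)=(\bar b^*,x)$ almost everywhere, and by continuity on the whole support. In particular $(b,X)=(\bar b^*,X)$.

(b) It suffices to consider $\varepsilon<1/(256m^2)$. Let $L\ge1$ be the least index with $\delta_L\le8m\varepsilon$. If $t$ belongs to stage $\ell$, then (1) and (10) give

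$$b_t^j\ge Q(\{e_j\}|X^{-t})\ge\frac{\delta_\ell}{4m},\qquad1\le j\le m.$$

So $(b_t,U)<\varepsilon$ forces $\delta_{\ell-1}\le8m\varepsilon$, and hence $t\ge n_L$.

Suppose that $(b_t,U)<\varepsilon$. Round each coordinate of $b_t$ down to the set $\{0,\varepsilon,2\varepsilon,4\varepsilon,8\varepsilon,\dots\}$. The resulting vector $v$ satisfies $v^j\le b_t^j\le2v^j+\varepsilon$. Some coordinate of $U$ is at least $1/m$, and the corresponding coordinate of $b_t$ is less than $m\varepsilon$. Some other coordinate of $b_t$ is at least $1/m$. Thus $v$ belongs to a nonrandom set with at most

$$m^2(2+\log_2m)^2\,(2+\log_2(1/\varepsilon))^{m-2}\tag{22}$$

elements.

Let $B_v$ be the union of the cells of $\mathscr A_L$ that meet $\{x:(v,u(x))\le\varepsilon\}$. Then $X\in B_v$. By (21), we have $(v,u)\le2\varepsilon$ on $B_v$, and so $(b_t,u)\le5\varepsilon$ there. Now (2) gives $Q(B_v|X^{-t})\le5m\varepsilon$.

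The event in (4) is therefore contained in the union over $v$ of the events

$$\{X\in B_v,\ Q(B_v|X^{-t})\le5m\varepsilon\text{ for some }t\ge n_L\}.$$

By Lemma 6, each of these has probability at most $472m\varepsilon$. Multiplication by (22) proves (4).

(c) Put $Z=\inf_s(b_s,U)$. By (a), both $(b_s,U)$ and $(\bar b^*,U)$ lie in $[Z,1]$. The variables

$$g_s=\log\frac{(b(X^{-s}),X)}{(\bar b^*,X)}\tag{23}$$

therefore tend to zero and satisfy $|g_s|\le-\log Z$. This bound is integrable by (b), so Lemma 1 applies. The ergodic theorem for $\log(\bar b^*,X)$ gives (3). □

The special case $w(t)=t$ of (3) is Theorem 9 of Algoet (1992). His Theorem 7 obtains the maximum rate from a prediction scheme under the safety condition $E\{\log X^j\}>-\infty$ for all $j$. The prediction scheme $Q$ needs no such condition.

### 4.2. *Converse results.*

**Theorem 3.** *For every $m\ge2$ there are constants $c_m,\varepsilon_m>0$ with the following property. Let $b(\cdot)$ be any scheme such that $(b(X^{-t}),X)\to(\bar b^*,X)$ a.s. in every finite-valued stationary ergodic market. Then for every $\varepsilon<\varepsilon_m$ there is such a market with*

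$$P\Big\{\inf_t\,(b(X^{-t}),U)<\varepsilon\Big\}\ge c_m\,\varepsilon\log^{m-2}(e/\varepsilon).$$

*Proof.* We construct a decreasing sequence of measures whose log-optimum portfolios are exposed to different crashes. We then build a market that imitates these measures on successive time scales. The second step follows the tradition of the counterexamples of Bailey (1976) and B. Ryabko (1988). Throughout, $\varepsilon$ is small in terms of $m$.

*Step 1.* Let $n=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$ and $D=n^{m-2}$. List the points $\kappa_i=(\kappa_i^3,\dots,\kappa_i^m)$, $1\le i\le D$, of $\{n+1,\dots,2n\}^{m-2}$ in order of nondecreasing coordinate sum. Define portfolios $\beta_i$ and return vectors $z_i$ by

$$\beta_i^1=0,\qquad\beta_i^j=2^{-\kappa_i^j}\ \ (j\ge3),\qquad\beta_i^2=1-\sum_{j\ge3}\beta_i^j,$$

$$z_i=(1,\ \varepsilon,\ \varepsilon/\beta_i^3,\ \dots,\ \varepsilon/\beta_i^m).$$

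Then $\varepsilon^{1/2}\le\beta_i^j\le\varepsilon^{1/4}$ for $j\ge3$, and

$$(\beta_i,u(z_i))\le(\beta_i,z_i)<m\varepsilon.\tag{24}$$

Put $y=(0,1,\dots,1)$, and define $c$ by $c\sum_{r\ge0}(mr+1)^m2^{-r}=1/2$. For $j\ge3$ let

$$s_i=\frac{D+1-i}{10mD},\qquad\phi_i^j=c\varepsilon\sum_{i'\ge i}\frac{z_{i'}^j-z_{i'}^2}{(\beta_i,z_{i'})}.$$

Let $\sigma_i$ be the measure with the following masses:

- $c\varepsilon$ at each $z_{i'}$ with $i'\ge i$;
- $(1+\beta_i^j)s_i$ at $y+e_j$, and $(1-\beta_i^j)(s_i+\phi_i^j)$ at $y-e_j$, for each $j\ge3$;
- a mass at $y$ that does not depend on $i$ and makes $\sigma_1$ a probability measure.

Each fraction in $\phi_i^j$ lies between 0 and $1/\beta_i^j$, so $0\le\phi_i^j\le D\varepsilon^{1/2}$. The masses at $y\pm e_j$ are therefore $s_i+O(D\varepsilon^{1/4})$, whereas $s_i-s_{i+1}=1/(10mD)$. Since $D^2\varepsilon^{1/4}\to0$, we have $\sigma_1\ge\sigma_2\ge\dots\ge\sigma_D\ge0$ for small $\varepsilon$, and the mass at $y$ is at least $1/2$. Write $|\sigma_i|$ for the total mass and $\bar\sigma_i=\sigma_i/|\sigma_i|$.

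We claim that $\beta_i$ is log-optimum for $\bar\sigma_i$. Let $F^j=\int x^j/(\beta_i,x)\,d\sigma_i$. For $j\ge3$,

$$F^j-F^2=s_i-(s_i+\phi_i^j)+\phi_i^j=0.$$

Since $\sum_j\beta_i^jF^j=|\sigma_i|$, it follows that $F^j=|\sigma_i|$ for all $j\ge2$. The remaining integral is

$$F^1=c\sum_{i'\ge i}\Big(\beta_i^2+\sum_{j\ge3}2^{\kappa_{i'}^j-\kappa_i^j}\Big)^{-1}.$$

If $m=2$, this equals $c$. If $m\ge3$, the differences $\kappa_{i'}^j-\kappa_i^j$ have a nonnegative sum. So if the largest of them is $r$, then $r\ge0$ and all of them lie in $[-(m-3)r,\,r]$. There are at most $(mr+1)^m$ such indices $i'$, and each contributes at most $c2^{-r}$. In both cases $F^1\le1/2\le|\sigma_i|$. This verifies (1) and proves the claim.

*Step 2.* A *pattern* is a periodic sequence $\{Y_t\}$ with uniformly random phase, whose entries are atoms of $\sigma_1$ or a blank symbol $*$. Filling the blanks independently from $\bar\sigma_i$ gives a finite-valued stationary market. It is ergodic, because the product of an ergodic system and an independent sequence is ergodic.

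We show by induction on $i$ that there are a pattern and integers $t_1,\dots,t_i$ such that, when the blanks are filled from $\bar\sigma_i$,

$$P\{Y_0=*\}>|\sigma_i|/2,\qquad P(H_{i'})>c\varepsilon/2\quad(i'\le i),\tag{25}$$

where $H_{i'}=\{X=z_{i'},\ (b(X^{-t_{i'}}),U)<m\varepsilon\}$.

Suppose that we have a pattern satisfying all of (25) except the condition on $H_i$. For $i=1$, the pattern consisting only of blanks will do. The infinite past of the market determines the pattern almost surely, since a residue class modulo the period is blank exactly when the past outcomes in that class are not constant. Thus $P(dx|X^-)=\bar\sigma_i$ on $\{Y_0=*\}$. On the event $\{Y_0=*,X=z_i\}$, which has probability greater than $c\varepsilon/2$, the hypothesis gives $(b(X^{-t}),U)\to(\beta_i,u(z_i))$ a.s. By (24), a sufficiently large $t_i$ completes (25).

If $i<D$, replace each blank independently by $x$ with probability $(\sigma_i-\sigma_{i+1})\{x\}/|\sigma_i|$, and leave it blank with probability $|\sigma_{i+1}|/|\sigma_i|$. The resulting sequence $Y'$ is stationary ergodic, and $P\{Y_0'=*\}>|\sigma_{i+1}|/2$. Filling $Y'$ from $\bar\sigma_{i+1}$ gives the same market as before.

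Periodic repetition of a long typical block of $Y'$ gives a pattern whose distribution on any prescribed finite set of coordinates is as close as we wish to that of $Y'$. The inequalities obtained so far are strict, and they depend continuously on finitely many such probabilities. They are therefore preserved, and the induction can continue.

The events $H_1,\dots,H_D$ are disjoint. In the final market,

$$P\Big\{\inf_t\,(b(X^{-t}),U)<m\varepsilon\Big\}\ge cD\varepsilon/2.$$

Replacing $\varepsilon$ by $\varepsilon/m$ proves the theorem. □

The next result shows that every solution of Problem 1 satisfies the hypothesis of Theorem 3.

**Theorem 4.** *Let $P$ be stationary ergodic with $W(X|X^-)$ finite. Suppose that a scheme $b(\cdot)$ satisfies (3) with probability 1, and define $g_s$ by (23). Then $g_s\to0$ a.s., and $E\{\sup_{s\ge r}|g_s|\}<\infty$ for some $r$.*

*Proof.* Almost surely, $n^{-1}\sum_{t<n}g_{w(t)}\circ T^t\to0$ for all admissible $w$. The $g_s$ are bounded above by $-\log(\bar b^*,U)$, which is integrable by (2).

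Suppose that for some $\eta>0$ we have $E\{\inf_{s\ge r}g_s\}<-\eta$ for all $r$. For each $r$ choose $r'$ with $E\{\min_{r\le s\le r'}g_s\}<-\eta$. Given a typical realization, start with $w(t)=t$. Then use the minimizing window in $[r,r']$ during the $r$th of a sequence of consecutive time intervals. End that interval when the running average is below $-\eta$ and $t$ is large enough to permit the next range of windows. By the ergodic theorem every interval ends. This defines an admissible $w$ and gives a contradiction.

Hence $\inf_{s\ge r}g_s$ is integrable for large $r$, and $E\{\liminf_sg_s\}\ge0$. The same argument with maxima, started from such an $r$, gives $E\{\limsup_sg_s\}\le0$. So $g=\lim_sg_s$ exists a.s. and $E\{g\}=0$. By (1) and Fatou's lemma, $E\{e^g\}\le1$. Strict convexity now forces $g=0$ a.s. □

### 4.3. *Some observations.*

**Remark 1.** Ordinary universality does not imply (3). Consider the Ziv–Lempel gambling scheme, which is universal by Theorem 6 of Algoet (1992), and suppose that the same horse always wins. After a record of length $i(i+1)/2-1$, the parser is at a node whose children are all leaves of the completed tree, so the bet is uniform. If all windows have lengths of this form, the growth rate at uniform odds is 0 instead of $\log m$.

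**Remark 2.** One cannot obtain domination from an arbitrary universal prediction scheme by imposing lower bounds $\varepsilon_t\downarrow0$ on its estimates. Take a binary scheme with such bounds. Change it to predict a one with probability $\varepsilon_t$ whenever the last $k_t$ outcomes are zeros, where $k_t\to\infty$. It remains a universal prediction scheme, because an infinite past of zeros is almost surely followed by a zero.

Let $k_t$ increase so slowly that $\log(1/\varepsilon_t)\ge4^{k_t}$ eventually, and hold each value $k$ for a sufficiently long time. For fair coin tosses, the average log return at the end of the $k$th stretch is then almost surely at most $\log2-2^{k-2}$ for all large $k$. We do not decide whether Bailey's particular scheme is universal.

**Remark 3.** Theorem 2(c) applies to some nonstationary markets. Let the returns switch among finitely many stationary processes, with $o(n)$ switches in the first $n$ periods. The switching times may depend on all the realizations. An investor who discards his record at each switch uses an admissible $w$. Applying (c) to each of the processes shows that his log capital is within $o(n)$ of that of the log-optimum investor who always knows the distribution and the infinite past of the current process.

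**Remark 4.** Side information $Y_t$ in a Polish space can be included by taking $(X_t,Y_{t+1})$ as the outcome of period $t$. The proof of Theorem 2 needs only a continuous map $u$ into the simplex, condition (21), and $\mu\{u=e_j\}\ge1/(2m)$.

**Remark 5.** The lengths $n_\ell$ grow at least like a tower of exponentials, so the scheme is not a practical one. No universal rate of convergence of the growth exponent can be added to Theorem 2, by the theorem of Shields (1993) on redundancy. The lengths are nonrandom, however. Section 5.1 of Algoet (1992) says in passing, without proof, that empirical estimates with nonrandom lengths cannot be universally consistent. Lemma 5 shows that this statement does not extend to sequences as lacunary as ours.

## APPENDIX

**Proof of Lemma 4.** Fix $\ell\ge1$, and write $n=n_\ell$, $\delta=\delta_\ell$ and $K=K_\ell$. Let $J_s$ be the cell of $\mathscr A_\ell$ that contains $X_s$. Let $\tilde J$ be a stationary Markov chain of order $n$ whose blocks of length $n+1$ have the same distribution as those of $J$. By extending the probability space, we may arrange that $\tilde J_s=J_s$ for $-n\le s\le0$. This can be done for all $\ell$ at once.

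Apart from $\Gamma_\ell$, which is still to be defined, everything in the lemma is a function of these coordinates. We may therefore compute with $\tilde J$. The advantage is that $f'=f'_\ell(A)$ now satisfies

$$P\{\tilde J_0\subset A\mid\tilde J_s,\ s<0\}=\mu(A)f'.\tag{26}$$

On the sequence space of $\tilde J$, let $V$ move the origin back to the most recent earlier time with the same context. On each atom of $\mathscr G_\ell$, this is the first return map of $T^{-1}$. So $V$ preserves the distribution of $\tilde J$ and leaves every $G\in\mathscr G_\ell$ invariant. Put

$$\mathcal S_N\varphi=\frac1{N+1}\sum_{i=0}^N\varphi\circ V^i,\qquad N\ge0.$$

The maximal ergodic theorem states that $E\{\varphi;\sup_N\mathcal S_N\varphi>0\}\ge0$ for integrable $\varphi$. In particular, for $\varphi\ge0$ and $G\in\mathscr G_\ell$,

$$P\{G,\ \sup_N\mathcal S_N\varphi>\eta\}\le\eta^{-1}E\{\varphi;G\}.\tag{27}$$

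For a single cell $A$, let $\zeta_A=1\{\tilde J_0=A\}-\mu(A)f'_\ell(A)$. The variables $\zeta_A\circ V^i$ with $i\ge1$ are functions of $(\tilde J_s)_{s<0}$. By (26), $\zeta_A$ has conditional mean zero given all of them. Since $V$ preserves the distribution, $\zeta_A\circ V^N,\dots,\zeta_A\circ V$ are martingale differences in this order, and they are bounded by 1. Azuma's inequality gives

$$P\Big\{\Big|\frac1N\sum_{i=1}^N\zeta_A\circ V^i\Big|>\frac\delta K\Big\}\le2e^{-N\delta^2/(2K^2)}.$$

Let $\Gamma_\ell$ be the event that $E_\ell$ occurs and that none of these deviations occurs, for any cell $A$ and any $N\ge N_\ell$. By (7), $P(\Gamma_\ell^c)\le3\rho_\ell$.

Now let $A$ be a nonempty union of cells, let $a_\ell\le t\le n_\ell$, and put $N=|I_{\ell,t}|$. The elements of $I_{\ell,t}$ are the first $N$ backward recurrence times of the context in $\tilde J$. On $\Gamma_\ell$ we have $N\ge N_\ell\ge K/\delta$. Every cell has measure at least $1/K$, so summation over the cells in $A$ gives

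$$\Big|\frac1{\mu(A)}\int_Ah_{\ell,t}\,d\mu-\frac1N\sum_{i=1}^Nf'\circ V^i\Big|\le\delta.$$

Since $0\le f'\le K$, including the term $i=0$ changes the average by at most $K/(N+1)<\delta$. Thus on $\Gamma_\ell$,

$$\Big|\frac1{\mu(A)}\int_Ah_{\ell,t}\,d\mu-\mathcal S_Nf'\Big|<2\delta.\tag{28}$$

Inequalities (12) and (13) follow from (28) and (27), with $\varphi=(f'-c)^+$ and $\varphi=(c-f')^+$, respectively.

For (14), put $H=G\cap\{\inf_N\mathcal S_Nf'<c\}$. By (28), the event on the left of (14) is contained in $H\cap\{\tilde J_0\subset A\}$. The event $H$ is determined by the past of $\tilde J$. Hence (26) and the maximal ergodic theorem for $(c-f')1_G$ give

$$P\{H,\ \tilde J_0\subset A\}=\mu(A)E\{f';H\}\le c\,\mu(A)P(H).$$

If an average of nonnegative numbers is less than $c$, then more than half of them are at most $2c$. So on $H$ we have $\sup_N\mathcal S_N1\{f'\le2c\}>1/2$, and (27) gives $P(H)\le2P\{G,\ f'\le2c\}$. This proves (14). □
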